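# Exact conditions for log-linear convergence and divergence of the (1+1)-ES under multiplicative noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On a noisy objective function, an elitist Evolution Strategy (ES) keeps a lucky evaluation until it is beaten. Jebalia, Auger and Hansen proved that the scale-invariant (1+1)-ES on the sphere nevertheless behaves log-linearly, in probability, if the multiplicative noise $\xi$ has a finite non-zero infimum. We treat all noise laws and all positively homogeneous functions comparable to $\|x\|^\alpha$ on $\mathbb R^d$. The rate exists almost surely, and we determine exactly when it is non-zero. Convergence is log-linear if and only if $\xi>0$ and $E[\xi^{-d/\alpha}]<\infty$, while Gaussian noise gives log-linear divergence. For positive noise, no step-size rule converges log-linearly if this moment is infinite. If a moment of any higher order is finite, an explicit comparison-based rule does so on smooth strongly convex functions. We also compute the slower rates caused by power-law noise, and find that positive noise can cause divergence.

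**Keywords:** Noisy optimization, Evolution Strategies, Convergence rates, Step-size adaptation, Markov chains, Martingales.

## 1 Introduction

Objective function values obtained by measurement or simulation often carry a relative error. A standard model for this is multiplicative noise, where an evaluation at $x\in\mathbb R^d$ returns

$$\mathcal F(x)=g\big(f(x)\,\xi\big).\tag{1}$$

Here $f\ge0$ has its minimum at $0$, $g$ is strictly increasing, and $\xi$ is drawn anew for every evaluation. The (1+1)-ES keeps one parent $X_n$, mutates it with a Gaussian vector, and accepts the offspring if its value is below the stored value of the parent. Its behavior is *log-linear* if $\frac1n\ln\|X_n\|$ tends to a constant $\gamma\neq0$.

The closest earlier work is that of Jebalia, Auger and Hansen [1], which extends [2]. They consider $f(x)=\|x\|^\alpha$, a step-size proportional to $\|X_n\|$, and a noise density supported on an interval with lower end $m_\xi$. Their Theorem 6 gives $\frac1n\ln\|X_n\|\to\gamma$ in probability, with $\gamma<0$ if $m_\xi>0$ and $\gamma>0$ if $-\infty<m_\xi<0$.

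Two natural noise laws fall outside that theorem. Gaussian noise, studied by Arnold and Beyer [3] for $d\to\infty$, has $m_\xi=-\infty$. Whether the strategy then diverges or stalls is left open in [1, footnote 3]. Log-normal noise, recommended for benchmarking in [1], has $m_\xi=0$. The analysis of an implementable step-size rule is also left open there.

Without noise, the theory has since been extended to adaptive step-sizes on positively homogeneous functions [4], on strongly convex functions [5], and near non-degenerate local minima [6]. With noise, Cauwet [7] obtains log-linear convergence by resampling, provided that the noise vanishes strictly faster than in Eq. 1. Lengler and Ravi [8] formulate a progress model with noisy elitist selection and analyze its noise-free case. To our knowledge, the cases left by [1] have remained open.

This paper answers three questions.

1. *For which noise is the behavior log-linear?* Theorem 1 gives a necessary and sufficient condition. It holds almost surely, needs no assumption on the noise, and covers non-spherical functions.
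2. *Does the answer depend on the artificial step-size?* For positive noise, the critical moment order is $d/\alpha$. No step-size rule improves on it (Theorem 2), and an implementable rule attains every larger order (Theorem 3).
3. *What happens when the behavior is not log-linear?* Theorem 4 gives the exact exponents for power-law noise on the sphere.

Section 2 defines the model and Section 3 describes the underlying mechanism. Sections 4 and 5 state the results, and Section 6 discusses them. All proofs are in the appendix.

### Preliminary notations

We write $\mathcal N$ for a standard normal vector in $\mathbb R^d$, $\Theta$ for a uniformly distributed unit vector, and $\mathrm e_1=(1,0,\dots,0)$. The variables $\mathcal N,\Theta,\xi$ are independent. Further, $x^+=\max(x,0)$, $E[U;B]=E[U1_B]$, and negative powers of $0$ equal $+\infty$.

## 2 Mathematical model for the objective function and the algorithm

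### 2.1 Fitness functions

The law of $\xi$ is an arbitrary probability measure on $\mathbb R$. Throughout, $f$ is Borel measurable and satisfies, for some $\alpha>0$ and $0<a_-\le a_+$,

**(F1)** $\;a_-\|x\|^\alpha\le f(x)\le a_+\|x\|^\alpha$ for all $x$.

We set $\rho=d/\alpha$. Some results use one of two further conditions.

**(F2)** $\;f(tx)=t^\alpha f(x)$ for all $t>0$ and all $x$.

**(F3)** $\;f=\phi^{\alpha/2}$, where $\phi$ is strongly convex, has a Lipschitz gradient, and $\min\phi=\phi(0)=0$.

The function $\|x\|^\alpha$ and all positive definite quadratic forms satisfy both. Condition (F2) also allows discontinuous functions with non-convex sublevel sets.

### 2.2 The (1+1)-ES and its step-size rules

Let $(\mathcal N_n,\xi_n)_{n\ge0}$ be independent copies of $(\mathcal N,\xi)$. The algorithm starts from $X_0\ne0$ and a stored noise value $O_0$ distributed as $\xi$. The offspring at iteration $n$ is $\tilde X_n=X_n+\sigma_n\mathcal N_n$. Since $g$ does not affect comparisons, the success event and the update are

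$$A_n=\{f(\tilde X_n)\xi_n<f(X_n)O_n\},\qquad (X_{n+1},O_{n+1})=\begin{cases}(\tilde X_n,\xi_n)&\text{on }A_n,\\ (X_n,O_n)&\text{otherwise.}\end{cases}$$

Let $\mathcal H_n$ be generated by $X_0$, $O_0$ and $(\sigma_k,\mathcal N_k,\xi_k)_{k<n}$. A *step-size rule* is any sequence of random variables $\sigma_n>0$ such that $(\mathcal N_n,\xi_n)$ is independent of $(\mathcal H_n,\sigma_n)$. A rule may thus be randomized, and may know the optimum and $O_n$. Under every rule, $X_n\ne0$ almost surely (a.s.).

The *scale-invariant rule* is $\sigma_n=\sigma\|X_n\|$ with a constant $\sigma>0$.

The *self-adaptive rule* starts from any $s_0>0$ and sets

$$\sigma_n=2^{W_n}s_n,\qquad s_{n+1}=\begin{cases}2\sigma_n&\text{on }A_n,\\ s_n&\text{otherwise.}\end{cases}\tag{2}$$

The integers $W_n$ are drawn independently with $P(W_n=j)=p_j$, where

$$p_{-j}=\frac{2^{-j/2}}{200},\qquad p_j=\frac{1}{200\,j^2}\qquad(j\ge1),$$

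and $p_0>0.97$ is the remaining mass. This rule uses only the outcomes of comparisons and never reevaluates a point. It combines two known ideas, mutative self-adaptation [9] and heavy-tailed mutation strengths [10].

## 3 Motivation: how long does a parent survive?

### 3.1 Reduction to logarithmic variables

Suppose that $\xi\ge0$ and $P(\xi=0)>0$. The first point with zero noise is accepted and never replaced, so $X_n$ is eventually constant. Apart from this *degenerate case*, there are two possibilities.

* *Positive case:* $\xi>0$ a.s. We put $\chi=-1$ and $\eta=-\ln\xi$.
* *Negative case:* $P(\xi<0)>0$. A negative noise value is stored after an a.s. finite time, and all later stored values are negative. Restarting at that time, we may assume $O_0<0$. We put $\chi=1$, with $\eta=\ln|\xi|$ if $\xi<0$ and $\eta=-\infty$ otherwise.

Let $\eta_n$ and $Z_n$ be obtained from $\xi_n$ and $O_n$ as $\eta$ is obtained from $\xi$. Define

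$$V_n=\chi\ln f(X_n),\qquad S_n=\chi\ln\frac{f(\tilde X_n)}{f(X_n)}.$$

In both cases $V_n=\chi\alpha\ln\|X_n\|+O(1)$ and $A_n=\{S_n+\eta_n>Z_n\}$. Moreover,

$$V_{n+1}-V_n=S_n1_{A_n},\qquad (V_{n+1}+Z_{n+1})-(V_n+Z_n)=(S_n+\eta_n-Z_n)^+.\tag{3}$$

### 3.2 Lucky parents

The variable $Z_n$ measures how lucky the parent was. Under the assumptions of [1] it is bounded above, and the proof there rests on the resulting Doeblin condition. If $m_\xi$ is $0$ or $-\infty$, the success probability can be arbitrarily small and this condition fails.

The following heuristic suggests the answer for positive noise. An offspring with typical noise beats a parent with small stored noise $o$ only if it is closer to the optimum by a factor $o^{1/\alpha}$. This has probability of order $o^{d/\alpha}$, which suggests a mean lifetime of order $E[\xi^{-d/\alpha}]$. The parent can also be replaced by an offspring that is lucky as well. Lemma 4 in the appendix shows that this second route never turns an infinite mean lifetime into a finite one.

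## 4 Log-linear behavior for arbitrary noise

### 4.1 The scale-invariant rule

For a unit vector $u$ and $o\in\mathbb R$, define

$$p_{\rm s}(u,o)=P\big(f(u+\sigma\mathcal N)\xi<f(u)o\big),\qquad J=E\left[\frac1{p_{\rm s}(\Theta,\xi)}\right].$$

Thus $J$ is the expected lifetime of a freshly evaluated parent in a random direction. It depends only on the law of a single mutation and a single evaluation.

**Theorem 1 (Exact condition for log-linear behavior)** *Assume (F1) and (F2), let the noise law be arbitrary, and use the scale-invariant rule with any $\sigma>0$. There is a finite constant $\gamma$, independent of $X_0$, such that*

$$\frac1n\ln\|X_n\|\to\gamma\quad\text{almost surely.}$$

*Moreover:*

1. *$\gamma\ne0$ if and only if $J<\infty$.*
2. *If $\xi\ge0$ a.s., then $\gamma\le0$, and $\gamma<0$ if and only if $E[\xi^{-d/\alpha}]<\infty$.*
3. *If $P(\xi<0)>0$, then $\gamma\ge0$.*

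*If $J<\infty$, the chain $(X_n/\|X_n\|,Z_n)_n$ is positive Harris recurrent, and $\gamma=\frac\chi\alpha E_\mu[S_01_{A_0}]$, where $\mu$ is its invariant law.*

Proof: see Appendix B.

The condition in item 2 depends neither on $\sigma$ nor on the shape of the level sets. Log-normal noise satisfies it for every variance and every dimension.

### 4.2 Noise with negative values

**Corollary 1** *In the setting of Theorem 1, let $P(\xi<0)>0$ and $b_k=P(\xi<-2^k)$.*

1. *If $\sum_{k\ge0}b_{k+1}/b_k<\infty$, with $0/0=0$, then $\gamma>0$. This covers noise bounded from below and every non-degenerate Gaussian noise.*
2. *If $E[|\xi|^p;\xi<0]=\infty$ for some $p>0$, then $\gamma=0$.*

Proof: see Appendix B.

This settles the question in [1, footnote 3]. With Gaussian noise, the stored noise has a stationary law and the strategy diverges log-linearly almost surely.

### 4.3 Other step-size rules

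The moment condition is necessary however the step-size is chosen.

**Theorem 2 (Necessity for every rule)** *Assume (F1), $\xi\ge0$ a.s. and $E[\xi^{-d/\alpha}]=\infty$. Under every step-size rule,*

$$\liminf_n\frac1n\ln\|X_n\|\ge0\quad\text{almost surely.}$$

Conversely, any higher moment suffices without knowledge of the optimum, the function or the noise.

**Theorem 3 (Sufficiency for an implementable rule)** *Assume (F3), $\xi>0$ a.s. and $E[\xi^{-p}]<\infty$ for some $p>d/\alpha$. There are constants $0<c\le C<\infty$, independent of $X_0$ and $s_0$, such that under the self-adaptive rule (2), almost surely,*

$$-C\le\liminf_n\frac1n\ln\|X_n\|\le\limsup_n\frac1n\ln\|X_n\|\le-c.$$

Proofs: see Appendices C and D.

## 5 Slower behavior for power-law noise

In this section $f(x)=\|x\|^\alpha$ and the rule is scale-invariant. We say that the noise has *index* $\kappa$ if, for all $\lambda>0$,

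* in the positive case, $P(\xi<\lambda t)/P(\xi<t)\to\lambda^\kappa$ as $t\downarrow0$;
* in the negative case, $P(\xi<-\lambda t)/P(\xi<-t)\to\lambda^{-\kappa}$ as $t\to\infty$.

Gamma laws and Student laws are examples of the two kinds. Let $I=\,]0,\rho[$ in the positive case and $I=\,]0,\infty[$ in the negative case. For $t,\kappa\in I$, put

$$M(t)=E\big[\|\mathrm e_1+\sigma\mathcal N\|^{\chi\alpha t}\big],\qquad m=\frac{M'(\kappa)}{M(\kappa)}.$$

The function $\ln(M(t)/t)$ is strictly convex, tends to $+\infty$ at both ends of $I$, and has derivative $m-1/\kappa$ at $\kappa$. Hence, if $\kappa m>1$, there is a unique $\kappa'\in\,]0,\kappa[$ with $M(\kappa')/\kappa'=M(\kappa)/\kappa$.

**Theorem 4 (Exact exponents)** *Let the noise have index $\kappa\in I$. The following hold almost surely.*

1. *If $\kappa m<1$, then*
$$\frac{\ln\|X_n\|}{\ln n}\to\frac{\chi\,m}{\alpha(1-\kappa m)}.$$
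2. *If $\kappa m>1$, then $\ln\|X_n\|=\chi\,n^{\beta+o(1)}$, where $\beta=1-\kappa'/\kappa\in\,]0,1[$.*

**Corollary 2 (Divergence with positive noise)** *Let $\xi>0$ have index $\kappa>0$, and let $d\ge2+2\alpha\kappa$. For every $\sigma>0$ there is $a>0$ such that $\|X_n\|=n^{a+o(1)}$ almost surely.*

Proofs: see Appendix E.

For positive noise and $d\ge3$, let $\kappa_0<\kappa_1$ be the minimizers of $M(t)$ and of $M(t)/t$ on $I$. Theorems 1 and 4 give four regimes.

| Index | Behavior of the distance to the optimum |
|---|---|
| $0<\kappa<\kappa_0$ | polynomial divergence |
| $\kappa_0<\kappa<\kappa_1$ | polynomial convergence |
| $\kappa_1<\kappa<d/\alpha$ | convergence as $\exp(-n^{\beta+o(1)})$ |
| $\kappa>d/\alpha$ | log-linear convergence |

## 6 Discussion

Under the assumptions of [1], the sign of the noise infimum separates convergence from divergence. In general, positivity of the noise is not enough. Take $f(x)=\|x\|^2$ and $\xi$ uniform on $[\delta,2-\delta]$. For every $\delta\in\,]0,1[$ the scale-invariant strategy converges log-linearly. For $\delta=0$ and $d\ge6$ it diverges for every $\sigma$, although the noise is positive, bounded and unbiased.

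The results also say how much resampling this example needs. The average of $k$ independent uniform variables on $[0,2]$ has $P(\xi<t)$ proportional to $t^k$ near zero. Averaging $k$ values of $f(x)\xi$ per point therefore restores log-linear convergence if and only if $k>d/2$.

The analysis has the following limitations.

1. Theorem 3 needs $p>d/\alpha$ strictly, and it bounds the rate without showing that a limit exists.
2. The constants in rule (2) were chosen for the proof. We do not estimate how the rate depends on $d$.
3. At $\kappa m=1$, Theorem 1 gives $\gamma=0$, but we do not determine a finer rate. Theorem 4 also omits positive noise of index $d/\alpha$.

## Appendix

**Further notations.** We condition on the initial state and treat it as deterministic. The symbols $E_n,P_n$ denote conditioning on $\mathcal H_n$, and $q_n=P_n(A_n)$. Constants $c,C\in\,]0,\infty[$ may change from line to line, but do not depend on time or on the current state. In Appendices B and C they depend on the levels $K,L$ only when indexed by them. For $p>0$, let

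$$Q_p(z)=E\min\big(1,e^{p(\eta-z)}\big).$$

This function is positive and non-increasing, and tends to $0$ as $z\to\infty$.

Put $\tau_0=0$ and $\tau_{j+1}=1+\min\{n\ge\tau_j:A_n\text{ occurs}\}$. Under both rules of Section 2.2, a failure leaves the state unchanged, and $q_n>0$ outside the degenerate case. Given $\mathcal H_{\tau_j}$, the lifetime $T_j=\tau_{j+1}-\tau_j$ is therefore geometric with parameter $q_{\tau_j}$, and the successful trial has the law of one trial conditioned on success.

### A. Technical lemmas

The first lemma is Chow's strong law for martingales [11, Theorem 2.18]. It applies because the hypothesis gives $\sum_{k\ge1}k^{-t}E|D_k|^t<\infty$. Martingale strong laws were used for noise-free ES rates in [5].

**Lemma 1** *Let $(\mathcal G_k)$ be a filtration and let $D_k$ be $\mathcal G_{k+1}$-measurable. If $\sum_{k<n}E|D_k|^t=O(n)$ for some $t\in\,]1,2]$, then $\sum_{k<n}(D_k-E[D_k|\mathcal G_k])=o(n)$ a.s.*

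**Lemma 2** *Let $v_j\ge0$ be adapted to $(\mathcal G_j)$, with $v_0$ constant. Suppose that $E[v_{j+1}^2|\mathcal G_j]\le\lambda v_j^2+b$ with $0\le\lambda<1$. Then $\sup_jEv_j^2<\infty$, and a.s.*

$$\limsup_n\frac1n\sum_{j\le n}v_j\le\frac{\sqrt b}{1-\sqrt\lambda}.$$

*Proof.* The first claim follows by iteration. Jensen's inequality gives $E[v_{j+1}|\mathcal G_j]\le\sqrt\lambda\,v_j+\sqrt b$. By Lemma 1, $\sum_{j=1}^nv_j\le\sqrt\lambda\sum_{j<n}v_j+n\sqrt b+o(n)$, which gives the second claim. □

**Lemma 3** *Assume (F1). For $x\neq0$ and $s>0$, let $S=\chi\ln\big(f(x+s\|x\|\mathcal N)/f(x)\big)$. The following hold uniformly in $x$ and in $z\in\mathbb R$.*

1. *In the positive case, uniformly in $s>0$,*
$$P(S+\eta>z)\le CQ_\rho(z),\qquad E(S^+)^2\le C,\qquad P(S>0)\le Cs^{-d}.$$
*Also, for each $L>0$ there is $b_L$ such that $P(S>-b_L)\ge\frac12$ whenever $s\le L$.*
2. *In the positive case, $P(S+\eta>z)\ge cQ_\rho(z)$, uniformly for $s$ in a compact subset of $]0,\infty[$.*
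3. *For fixed $s$, $ES^2\le C$ in both cases. In the negative case, $P(S+\eta>z)\le C_pQ_p(z)$ for every $p>0$.*

*Proof.* Let $u=x/\|x\|$ and $R=\|u+s\mathcal N\|$. By (F1), $|S-\chi\alpha\ln R|\le\ln(a_+/a_-)$.

The density of $u+s\mathcal N$ is at most $Cs^{-d}$ everywhere. On the ball of radius $\frac12$ around $0$, it is at most $Cs^{-d}e^{-1/(8s^2)}\le C$. Thus $P(R\le r)\le Cr^d\min(1,s^{-d})$ for all $r,s>0$. For $s$ in a compact set, the density is bounded below on the unit ball, so $P(R<r)\ge c\min(1,r^d)$.

In the positive case these estimates give $P(S>t)\le C\min(1,e^{-\rho t})$ for all $s$, and a matching lower bound for $s$ in a compact set. In the negative case, $R\le1+s\|\mathcal N\|$ gives $P(S>t)\le C_p\min(1,e^{-pt})$. Setting $t=z-\eta$ and integrating over $\eta$ proves the claims involving $Q$. The other claims follow from the same bound on $P(R\le r)$ and from $R\le1+s\|\mathcal N\|$. □

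The next lemma concerns an integral of the kind appearing in Erickson's test [12]. We include a short proof.

**Lemma 4** *For $p>0$, $E[1/Q_p(\eta);\eta>-\infty]$ is finite if and only if $Ee^{p\eta}$ is finite.*

*Proof.* Put $U=e^{p\eta}$ and $H(x)=E\min(U,x)$. The first expectation equals $E[U/H(U);U>0]$. Both $H(x)$ and $x/H(x)$ are non-decreasing. Hence $U/H(U)\le\max(1,U)/H(1)$, which proves the "if" part.

The same monotonicity gives $U/H(U)\ge\min(U,x)/H(x)$ for all $x>0$. Thus, for $t>0$,

$$E\left[\frac U{H(U)};U>t\right]\ge\frac{H(x)-t}{H(x)}.$$

If $EU=\infty$, the right side tends to $1$ as $x\to\infty$. The left side is then at least $1$ for every $t$, which excludes integrability. □

### B. Proofs of Theorem 1 and Corollary 1

In the degenerate case, $\gamma=0$ and $J=E[\xi^{-\rho}]=\infty$. Consider the other two cases.

By (F2), $\Phi_n=(X_n/\|X_n\|,Z_n)$ is a Markov chain. Write $q(u,z)$ for its success probability in state $(u,z)$, and $E_{u,z}$ for expectation from that state. For any finite measurable $h\ge0$,

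$$\Delta h(u,z):=E_{u,z}h(\Phi_1)-h(u,z)=E_{u,z}[h(\Phi_1);A_0]-q(u,z)h(u,z).\tag{4}$$

**Step 1: two bounds on the kernel.** The density of $u+\sigma\mathcal N$ at $y$ is at most $C\exp(-(\|y\|-1)^2/(2\sigma^2))$, which is an integrable radial function. Therefore

$$E_{u,z}[h(\Phi_1);A_0]\le C\,E[h(\Theta,\eta);\eta>-\infty].\tag{5}$$

Fix $z_0$ with $P(\eta>z_0)>0$, and let $L\in\mathbb R$. By (F1), there is a shell $\{r<\|y\|<2r\}$ on which $\chi\ln(f(y)/f(u))>L-z_0$ for every unit vector $u$. On this shell, the density of $u+\sigma\mathcal N$ is bounded below uniformly in $u$. If $z\le L$, an offspring in the shell with $\eta_0>z_0$ is accepted. Hence

$$E_{u,z}[h(\Phi_1);A_0]\ge c_L\,E[h(\Theta,\eta);\eta>z_0]\qquad(z\le L).\tag{6}$$

So the chain is irreducible, every set $\{z\le L\}$ is small, and $q$ is bounded below on each such set. In the negative case, the values $\xi\ge0$ contribute at most $1/P(\xi<0)$ to $J$. Consequently, for every $L$,

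$$J<\infty\iff E[1/q(\Theta,\eta);\eta>L]<\infty.\tag{7}$$

Also, by Eq. 3 and Lemmas 1 and 3,

$$V_n=\sum_{k<n}E_k[S_k1_{A_k}]+o(n)\ \text{ a.s.},\qquad \big|E_k[S_k1_{A_k}]\big|\le C\sqrt{q_k}.\tag{8}$$

**Step 2: the case $J<\infty$.** We use Foster's criterion [13, Theorem 11.3.4]: if a finite function $h\ge0$ is bounded on a small set $B$ and $\Delta h\le-1+b1_B$ for a constant $b$, then the chain is positive Harris recurrent. In that case, time averages of bounded measurable functions converge a.s., from every initial state, to their means under the invariant law $\mu$ [13, Theorem 17.0.1].

Take $h(u,z)=2\cdot1_{\{z>L\}}/q(u,z)$. By (7) and dominated convergence, the right side of (5) is at most $1$ for large $L$. Then (4) gives

$$\Delta h\le1-2\cdot1_{\{z>L\}}=-1+2\cdot1_{\{z\le L\}}.$$

The criterion applies, and (8) gives $V_n/n\to v:=E_\mu[S_01_{A_0}]$ a.s.

We show that $v>0$. By Eq. 3, $V_n+Z_n$ never decreases, and from state $(u,z)$ it increases by more than $1$ with probability $q(u,z+1)$. Lemma 1 gives

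$$\liminf_n\frac{V_n+Z_n}n\ge\int q(u,z+1)\,d\mu(u,z)>0.$$

For large $L$ we have $\mu(z\le L)>0$, so $Z_n\le L$ infinitely often. Taking the limit along those times gives $v>0$. Thus $\gamma=\chi v/\alpha$ is non-zero and has the sign of $\chi$.

**Step 3: the case $J=\infty$.** Take the bounded function $h_K=\min(1/q,K)$. By (4) and (6),

$$\Delta h_K\ge c_L\,E[h_K(\Theta,\eta);\eta>z_0]\,1_{\{z\le L\}}-1.$$

The increments of $h_K(\Phi_k)$ have bounded partial sums, so Lemma 1 gives $\sum_{k<n}\Delta h_K(\Phi_k)=o(n)$. Hence a.s.

$$\limsup_n\frac1n\#\{k<n:Z_k\le L\}\le\frac1{c_L\,E[h_K(\Theta,\eta);\eta>z_0]}.$$

By (7), the right side tends to $0$ as $K\to\infty$. So for each integer $L$, the times with $Z_k\le L$ have density zero.

For $z>0$ we have $q(u,z)\le Cz^{-2}+P(\eta>z/2)$, which tends to $0$ as $z\to\infty$. It follows that $\frac1n\sum_{k<n}\sqrt{q_k}\to0$, and (8) gives $\gamma=0$.

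**Step 4: the moment condition.** In the positive case, Lemma 3 gives $cQ_\rho(z)\le q(u,z)\le CQ_\rho(z)$. By Lemma 4, $J$ is finite if and only if $Ee^{\rho\eta}=E[\xi^{-d/\alpha}]$ is finite. This completes the proof of Theorem 1. □

**Proof of Corollary 1.** By (F1), the probability of $S_0>2\ln2$ is bounded below uniformly in $u$. Thus $q(u,z)\ge cb_k$ for $z\le(k+2)\ln2$. The event $(k+1)\ln2<\eta\le(k+2)\ln2$ has probability at most $b_{k+1}$. Therefore

$$E[1/q(\Theta,\eta);\eta>\ln2]\le C\sum_{k\ge0}b_{k+1}/b_k,$$

and item 1 follows from (7). For Gaussian noise, $b_{k+1}/b_k\le Ce^{-c4^k}$.

For item 2, Lemma 3 gives $q\le C_pQ_p$, so $J=\infty$ by Lemma 4. □

### C. Proof of Theorem 2

The degenerate case is immediate, so consider the positive case. In this proof only, we enlarge $\mathcal H_n$ to include $\sigma_n$.

Fix $L>0$, and put

$$B_k=\{Z_k\le L,\ \sigma_k\le L\|X_k\|\},\qquad h_K=\min(1/Q_\rho,K).$$

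By item 1 of Lemma 3, $q_kh_K(Z_k)\le C$. On $B_k$, an offspring with $S_k>-b_L$ and $\eta_k>L+b_L$ is accepted. Hence

$$E_k[h_K(Z_{k+1})-h_K(Z_k)]\ge\tfrac12E[h_K(\eta);\eta>L+b_L]\,1_{B_k}-C.$$

The function $1/Q_\rho$ is bounded on $]-\infty,L+b_L]$. So, by Lemma 4, the coefficient of $1_{B_k}$ tends to infinity with $K$. As in Step 3 above, Lemma 1 gives $\frac1n\sum_{k<n}1_{B_k}\to0$ a.s.

Outside $B_k$, Lemma 3 gives $P_k(A_k\cap\{S_k>0\})\le C(Q_\rho(L)+L^{-d})$. Moreover, $E_k(S_k^+)^2\le C$ always. Since $V_n-V_0\le\sum_{k<n}S_k^+1_{A_k}$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\limsup_nV_n/n\le C\sqrt{Q_\rho(L)+L^{-d}}\quad\text{a.s.}$$

Let $L\to\infty$ and recall that $V_n=-\alpha\ln\|X_n\|+O(1)$. □

### D. Proof of Theorem 3

Let $\ell_-$ be the strong convexity constant of $\phi$, and $\ell_+$ the Lipschitz constant of $\nabla\phi$. Then

$$\tfrac{\ell_-}2\|x\|^2\le\phi(x)\le\tfrac{\ell_+}2\|x\|^2,\qquad \ell_-\|x\|\le\|\nabla\phi(x)\|\le\ell_+\|x\|.$$

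So (F1) holds, and $\psi=\sqrt\phi$ is Lipschitz and comparable to the norm. We first show that shrinking an already small step cannot greatly increase the chance of success.

**Lemma 5** *There is $\epsilon>0$ such that, for $0<s\le s'\le\epsilon\|x\|$ and all $a\in\mathbb R$,*

$$P(f(x+s\mathcal N)<a)\le4\,P(f(x+s'\mathcal N)<a).$$

*Proof.* For $y\ne0$ and $w>0$, we have $\phi(y+w\mathcal N)\le\phi(y)+w\nabla\phi(y)\cdot\mathcal N+\ell_+w^2\|\mathcal N\|^2/2$. By isotropy,

$$P\big(f(y+w\mathcal N)\le f(y)\big)\ge P\Big(\mathrm e_1\cdot\mathcal N\le-\frac{\ell_+w}{2\ell_-\|y\|}\|\mathcal N\|^2\Big).$$

The right side tends to $\frac12$ as $w/\|y\|\to0$. Choose $\epsilon\le1/(2\sqrt d)$ such that it is at least $\frac13$ for $w\le2\epsilon\|y\|$.

Let $B$ be the ball with center $x$ and radius $\|x\|/2$. The map $s\mapsto s^{-d}e^{-r^2/(2s^2)}$ increases for $s\le r/\sqrt d$. So outside $B$, the density of $x+s\mathcal N$ is at most that of $x+s'\mathcal N$. Points outside $B$ therefore contribute at most $P(f(x+s'\mathcal N)<a)$ to the left side of the claim.

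For points in $B$, realize $x+s'\mathcal N$ in law by adding to $y=x+s\mathcal N$ an independent Gaussian step of size $w=\sqrt{s'^2-s^2}$. If $y\in B$, then $w\le2\epsilon\|y\|$, so with probability at least $\frac13$ this step does not increase $f$. Points in $B$ therefore contribute at most $3P(f(x+s'\mathcal N)<a)$. □

Define

$$r_n=\frac{\psi(X_n)}{s_n},\qquad \tilde r_n=\frac{\psi(\tilde X_n)}{2\sigma_n},\qquad \Lambda_n=(1+O_n^{-\rho})\big(1+r_n^{-1/2}+(\ln^+r_n)^2\big).$$

On $A_n$ we have $r_{n+1}=\tilde r_n$. After a failure, $r_n$ and $\Lambda_n$ are unchanged.

**Step 1: progress has probability at least $c/\Lambda_n$.** The event $W_n=\lceil\log_2r_n\rceil$ has conditional probability at least $c/(1+r_n^{-1/2}+(\ln^+r_n)^2)$. On this event $\psi(X_n)\le\sigma_n<2\psi(X_n)$, so item 2 of Lemma 3 applies. Since $Q_\rho(z)\ge Q_\rho(0)\min(1,e^{-\rho z})$, we get

$$q_n\ge P_n(S_n+\eta_n>Z_n+1)\ge c/\Lambda_n.\tag{9}$$

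**Step 2: the step-size does not collapse.** Let $q^{(j)}=P_n(A_n\mid W_n=j)$. Since $\psi$ is Lipschitz, $\tilde r_n\le2^{-W_n-1}r_n+C\|\mathcal N_n\|$.

Fix $\mathcal H_n$ and $W_n=j$. The success probability given $\mathcal N_n$ is then a non-increasing function of $\tilde r_n$, so its covariance with $\tilde r_n^{1/4}$ is non-positive. Thus

$$E_n[\tilde r_n^{1/4};A_n]\le\sum_jp_jq^{(j)}\big(2^{-(j+1)/4}r_n^{1/4}+C\big).$$

Let $i$ be the largest integer with $i\le0$ and $2^is_n\le\epsilon\|X_n\|$. Applying Lemma 5 conditionally on $\xi_n$ gives $q^{(j)}\le4q^{(i)}\le4q_n/p_i$ for $j<i$. Splitting the sum at $i$ yields

$$\frac{E_n[\tilde r_n^{1/4};A_n]}{q_n}\le2^{-1/4}(2^{-i}r_n)^{1/4}\Big[1+4\sum_{k\ge1}\frac{p_{i-k}}{p_i}2^{k/4}\Big]+C.$$

Note that $\sum_{k\ge1}2^{-k/4}<5.3$.

* If $i=0$, the bracket is below $1+4\cdot5.3/194<1.11$, and $2^{-1/4}\cdot1.11<0.94$.
* If $i<0$, the bracket is below $23$. Also $2^{i+1}s_n>\epsilon\|X_n\|$, so $2^{-i}r_n\le C$.

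In either case the right side is at most $0.94\,r_n^{1/4}+C$. Lemma 2 therefore applies to $v_j=r_{\tau_j}^{1/8}$, and gives

$$\sup_jEv_j^2<\infty,\qquad\limsup_n\frac1n\sum_{j\le n}v_j\le C\quad\text{a.s.}\tag{10}$$

**Step 3: time averages of $\Lambda_n$.** Choose $t>1$ with $t^2<2$ and $t^3\rho\le p$, and put

$$\Gamma_k=(1+\xi_k^{-\rho})^{t^2}\big(1+\tilde r_k^{-t/2}\big).$$

Since $\tilde r_k\ge c\|X_k/\sigma_k+\mathcal N_k\|$, we have $P_k(\tilde r_k<x)\le Cx^d$. Moreover $t^2/2<d$, and $\xi_k$ is independent of $(\mathcal H_k,\tilde r_k)$. Hence $E_k\Gamma_k^t\le C$, and Lemma 1 gives $\limsup_n\frac1n\sum_{k<n}\Gamma_k\le C$ a.s.

By Young's inequality,

$$(1+\xi_k^{-\rho})^t(\ln^+\tilde r_k)^{2t}\le(1+\xi_k^{-\rho})^{t^2}+(\ln^+\tilde r_k)^{2t^2/(t-1)}\le\Gamma_k+C\tilde r_k^{1/8}.$$

So $\Lambda_{k+1}^t\le C\Gamma_k+Cr_{k+1}^{1/8}$ on $A_k$.

Put $D_k=1_{A_k}\Lambda_k^t$. Because $\Lambda$ changes only at successes, for $w\in\{1,t\}$ we have

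$$\sum_{k<n}D_k^w\le\Lambda_0^{tw}+\sum_{k<n}1_{A_k}\Lambda_{k+1}^{tw}\le\Lambda_0^{tw}+C\sum_{k<n}\Gamma_k^w+C\sum_{j\le n}v_j^w.$$

With $w=t$, this and (10) give $\sum_{k<n}ED_k^t=O(n)$, so Lemma 1 applies to $(D_k)$. With $w=1$, they give $\limsup_n\frac1n\sum_{k<n}D_k\le C$ a.s. By (9), $E_kD_k=q_k\Lambda_k^t\ge c\Lambda_k^{t-1}$. Therefore

$$\limsup_n\frac1n\sum_{k<n}\Lambda_k^{t-1}\le C\quad\text{a.s.}$$

**Step 4: conclusion.** Jensen's inequality for $x\mapsto x^{-1/(t-1)}$ gives $\liminf_n\frac1n\sum_{k<n}\Lambda_k^{-1}\ge c$. By Eq. 3, (9) and Lemma 1, $\liminf_n(V_n+Z_n)/n\ge c$.

Since $E\eta^+<\infty$, we have $Z_n^+\le\max(Z_0^+,\eta_0^+,\dots,\eta_{n-1}^+)=o(n)$ a.s. Thus $\liminf_nV_n/n\ge c$. Finally, $E_k(S_k^+)^2\le C$ and Lemma 1 give $\limsup_nV_n/n\le C$. None of the constants in these almost sure bounds depends on the initial state. □

### E. Proofs of Theorem 4 and Corollary 2

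By isotropy, $S_n$ is independent of $\mathcal H_n$ and distributed as $S=\chi\alpha\ln\|\mathrm e_1+\sigma\mathcal N\|$, so that $M(t)=Ee^{tS}$. Put

$$\bar F(y)=P(\eta>y),\qquad q(y)=E\bar F(y-S),\qquad Y_j=Z_{\tau_j}.$$

Let $P^y$ be the law of $(S,\eta)$ conditioned on $D:=S+\eta-y>0$. The Markov chain $(Y_j)$ moves from $y$ to $Y_1=\eta=y+D-S$ under $P^y$, while $V$ changes by $S$.

If $S$ were constant, $(Y_j)$ would be a δ-exceedance record process. Its known phase transition for exponential tails [14] is the analogue of the threshold $\kappa m=1$. Step 5 below follows the classical Cramér–Lundberg argument. In this appendix, constants may depend on $L$, $\theta$ and the initial state.

**Step 1: one transition from a high level.** The index assumption says that $\bar F(y-s)/\bar F(y)\to e^{\kappa s}$ as $y\to\infty$. Potter's bounds [15, Theorem 1.5.6] give, for each $\delta>0$,

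$$\bar F(y-s)/\bar F(y)\le C_\delta\,e^{\kappa s+\delta|s|}\qquad(y\ge0,\ s\le y).\tag{11}$$

Since $\bar F\le1$, the bound at $s=y$ extends (11) to all $s\in\mathbb R$. Dominated convergence gives $q(y)/\bar F(y)\to M(\kappa)$, and hence $-\ln q(y)\sim\kappa y$.

For $\kappa+u\in I$ and $w<\kappa$, dominated convergence also gives, as $y\to\infty$,

$$E^ye^{uS+wD}=\frac1{q(y)}E\Big[e^{uS}\Big(\bar F(y-S)+w\!\int_0^\infty\! e^{wx}\bar F(y-S+x)\,dx\Big)\Big]\to\frac{M(\kappa+u)}{M(\kappa)}\,\frac\kappa{\kappa-w}.$$

The left side is bounded over $y\ge0$, by (11) and because $q(y)\ge P(S>0)\bar F(y)$. Thus $S$ and $D$ have bounded second moments under $P^y$ for $y\ge0$, and

$$E^yS\to m,\qquad E^yD\to\frac1\kappa,\qquad E^ye^{\theta(Y_1-y)}\to\Psi(\theta):=\frac{M(\kappa-\theta)/(\kappa-\theta)}{M(\kappa)/\kappa}\tag{12}$$

whenever $\kappa-\theta\in I$. For $y\le L$ we have

$$P^y\le P/q(L),\qquad P^y(Y_1>L+1)\ge P(S>0)\bar F(L+1)>0.\tag{13}$$

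Using (13) with $L=0$ for negative states, we see that the increments of $V_{\tau_j}$ and of $Y_j^+$ have uniformly bounded conditional second moments. Lemma 1 therefore applies to both.

**Step 2: the case $\kappa m<1$.** Here $\Psi(\theta)<1$ for some $\theta<0$. For all large $L$, $e^{\theta Y_j}$ is then a supermartingale as long as $Y_j>L$. From above $L+1$, the chain thus returns to $]-\infty,L]$ with probability at most $e^\theta<1$. With (13), this shows that the half-line is visited finitely often. Hence $Y_j\to\infty$ a.s.

By (12) and Lemma 1,

$$V_{\tau_j}/j\to m,\qquad Y_j/j\to1/\kappa-m.$$

The lifetime $T_j$ is conditionally geometric with parameter $q(Y_j)$. So each of the events $T_jq(Y_j)>j^2$ and $T_jq(Y_j)<j^{-2}$ has probability at most $j^{-2}$. By the Borel–Cantelli lemma,

$$\ln T_j=-\ln q(Y_j)+O(\ln j)\sim(1-\kappa m)j.$$

Hence $\ln\tau_j\sim(1-\kappa m)j$. Since $V_n=V_{\tau_j}$ for $\tau_j\le n<\tau_{j+1}$, we get $V_n/\ln n\to m/(1-\kappa m)$. This is item 1.

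From now on let $\kappa m>1$. Then $\Psi<1$ on $]0,\kappa\beta[$ and $\Psi>1$ on $]\kappa\beta,\kappa[$.

**Step 3: progress per success.** Let $0<\theta<\kappa\beta$. By (12), (13) and $Ee^{\theta\eta}<\infty$, there is $\lambda<1$ such that $E^ye^{\theta Y_1}\le\lambda e^{\theta y}+C$ for all $y$. Lemma 2, applied to $e^{\theta Y_j/2}$, has two consequences.

* We have $\sup_jEe^{\theta Y_j}<\infty$, and hence $Y_j^+=O(\ln j)$ a.s.
* For all large $L$, the set $\{j:Y_j\le L\}$ a.s. has lower density at least $\frac12$.

At each index in this set, the non-decreasing sequence $V_{\tau_j}+Y_j$ gains more than $1$ with conditional probability at least $q(L+1)$. The increments of $V_{\tau_j}$ have bounded conditional means. By Lemma 1, a.s. for large $j$,

$$cj\le V_{\tau_j}\le Cj.\tag{14}$$

**Step 4: upper bound on $\tau_j$.** Let $0<b<\beta$, and choose $\theta\in\,]\kappa b,\kappa\beta[$. Jensen's inequality gives

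$$ET_i^b\le E\,q(Y_i)^{-b}\le C(1+Ee^{\theta Y_i})\le C.$$

Since $b<1$, it follows that $E\tau_j^b\le Cj$. By Markov's inequality and the Borel–Cantelli lemma, $\tau_{2^k}^b\le k^22^k$ for large $k$. Letting $b\uparrow\beta$ gives $\limsup_j\ln\tau_j/\ln j\le1/\beta$ a.s.

**Step 5: lower bound on $\tau_j$.** Let $\kappa\beta<\theta<\theta'<\kappa$. Take $L\ge0$ as in Step 3, and so large that $E^ye^{\theta Y_1}\ge e^{\theta y}$ for $y>L$. Let $x>L+1$.

For $y\le x$, the law of $Y_1$ under $P^y$ has density $z\mapsto P(S>y-z)/q(y)$ with respect to the law of $\eta$. On $]x,\infty[$ this density lies between $P(S>0)/q(y)$ and $1/q(y)$. By (11), $E[e^{\theta\eta};\eta>x]\le Ce^{\theta x}\bar F(x)$. Hence, uniformly in $x$ and $y\le x$,

$$E^y[e^{\theta Y_1};Y_1>x]\le Ce^{\theta x}P^y(Y_1>x).$$

Start the chain at $y\in\,]L+1,x]$, and let $\zeta$ be its exit time from $]L,x]$. This time is finite by Step 3. The process $e^{\theta Y_{\min(k,\zeta)}}$ is a submartingale, so

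$$e^{\theta y}\le e^{\theta L}+e^{\theta x}P(\zeta>k)+Ce^{\theta x}P(Y_\zeta>x).$$

Letting $k\to\infty$ gives $P(Y_\zeta>x)\ge ce^{-\theta x}$.

By (13), each excursion between consecutive visits to $]-\infty,L]$ therefore exceeds $x$ with conditional probability at least $ce^{-\theta x}$. A parent above level $x$ lives for at least $1/(2q(x))$ iterations with conditional probability at least $\frac12$.

Take $x_k=(\ln k)/\theta'$. The probability that none of the first $k$ excursions contains a lifetime of at least $1/(2q(x_k))$ is at most $\exp(-ck^{1-\theta/\theta'})$, which is summable in $k$. By Step 3, for large $k$ these excursions end within $3k$ successes. So a.s., for large $k$,

$$\tau_{3k}\ge\frac1{2q(x_k)}=k^{\kappa/\theta'+o(1)}.$$

Letting $\theta'\downarrow\kappa\beta$ and using Step 4 gives $\ln\tau_j/\ln j\to1/\beta$. Together with (14), this gives $V_n=n^{\beta+o(1)}$, which is item 2. □

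**Proof of Corollary 2.** Put $\nu=d/2-1$, so that $\nu\ge\alpha\kappa$ and $\kappa\in I$. The variable $R_d=\|\mathrm e_1+\sigma\mathcal N\|$ has the non-central chi density

$$\pi_d(r)=\sigma^{-2}r^{\nu+1}e^{-(1+r^2)/(2\sigma^2)}I_\nu(r/\sigma^2),$$

where $I_\nu$ is the modified Bessel function of the first kind. Bessel's equation gives

$$\big(x(I_\nu'I_0-I_\nu I_0')\big)'=\nu^2I_\nu I_0/x\ge0,$$

and the differentiated expression vanishes at $0$. So $I_\nu/I_0$ is non-decreasing. The same is then true of

$$w(r)=r^{-\alpha\kappa}\frac{\pi_d(r)}{\pi_2(r)}=r^{\nu-\alpha\kappa}\frac{I_\nu(r/\sigma^2)}{I_0(r/\sigma^2)}.$$

Thus $w(r)\ln r\ge w(1)\ln r$ for all $r>0$, and

$$E[R_d^{-\alpha\kappa}\ln R_d]=E[w(R_2)\ln R_2]\ge w(1)\,E\ln R_2.$$

The mean of $\ln|1+se^{i\varphi}|$ over $\varphi\in[0,2\pi]$ equals $\ln^+s$, so $E\ln R_2>0$. Hence $M'(\kappa)=-\alpha E[R_d^{-\alpha\kappa}\ln R_d]<0$, that is, $m<0$. Item 1 of Theorem 4 applies with $\chi=-1$ and gives $a=-m/(\alpha(1-\kappa m))>0$. □
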